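# THE ERROR FLOOR OF POTENTIAL-BASED ATTENTION IS NP-HARD TO ESTIMATE: AN OPTIMAL GAP FOR GENERIC KEYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacing an attention head by a linearly transformed potential gradient can leave an error that no potential removes. For generic keys, a matrix rank decides whether this error floor is zero and how many nonlinear correction directions make it zero. We show that this criterion has no efficient extension to positive tolerances unless P = NP. For every fixed $\varepsilon>0$, it is NP-hard to distinguish heads whose floor is at most an $\varepsilon$ fraction of the affine approximation error from heads whose floor is at least a $1-\varepsilon$ fraction. The gap is optimal, because the fraction always lies between zero and one. The same reduction separates heads that need no corrections from heads that need almost as many as a readout without a potential. The hard heads have growing dimension, polynomially many generic keys, and zero bias. We also show that the zero-error criterion fails without genericity: on an explicit nongeneric family, the minimum correction dimension is the vertex cover number of an arbitrary graph.

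## 1 INTRODUCTION

Energy-based attention derives its updates from a scalar function, which makes them easier to analyze (Hoover et al., 2023). Before imposing this structure on an existing head, one would like to know how much accuracy it will cost.

Anonymous (2027) formulates this as a representation problem. A readout receives the attention-weighted key mean. It combines an affine map, a linearly transformed convex gradient, and unrestricted corrections in $k$ output directions. For generic keys, the smallest $k$ giving zero error is determined by the rank of the residual from regressing values on keys. Positive errors are bounded above and below by a spectral tail of this residual, up to a constant depending on the keys, bias and domain. Integral certificates give lower bounds for individual heads.

A designer usually has a positive tolerance, so the size of the floor matters more than whether it vanishes. Could a sharper spectral bound, or a stronger certificate, estimate that size for every generic head?

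We prove that no efficient method can, under standard complexity assumptions. It is NP-hard to tell whether a potential removes 99% or only 1% of the error left by an affine readout, and the same holds with any fixed percentage in place of 1%. In the first case an output matrix of condition number one suffices. In the second, the lower bound covers every output matrix and every $C^1$ potential. The hard instances satisfy all the genericity conditions of the rank theorem, and their gap survives inverse-polynomial perturbations of the keys and values.

The difficulty lies in choosing the output matrix. A response that varies rapidly along one input direction can be supplied by a potential only if this matrix sends the input direction to the response's output direction. Many such requirements can encode a constraint satisfaction problem.

Our second result concerns zero error. Without genericity, a potential can save any number of correction directions, whereas for generic keys it saves at most one. Computing the saving is then NP-hard. All our results are worst-case statements in growing dimension.

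## 2 RELATED WORK

The readout class, the rank criterion, and the comparison with ordinary readouts come from Anonymous (2027). We also use that paper's devices of projecting away corrections, testing Jacobian symmetry by integration, and absorbing convexity into the affine branch. We know of no earlier hardness result for its error floor. Haverbeck et al. (2026) study the hardness of approximately evaluating attention, which is a different task.

Several matrix fitting problems are known to be hard. Briët et al. (2015) prove tight hardness for the noncommutative Grothendieck problem, and Shu (2026) proves NP-hardness of unbalanced Procrustes. In our problem the matrix acts on an unknown function, so the lower bound must hold for an infinite-dimensional class and arbitrarily poor conditioning.

Our Label Cover test follows the pattern of hardness proofs for learning halfspaces (Guruswami & Raghavendra, 2009; Feldman et al., 2012). From them we take the use of sparse noise and the decoding of a linear form by its largest coefficients. The final step of our vertex cover argument is the correspondence between independent sets and isotropic subspaces of Bei et al. (2019). We realize polynomials by attention through the classical linear precision of Bernstein polynomials; see Clarke & Cox (2018).

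## 3 THEORY

### 3.1 ATTENTION IN MEAN COORDINATES

Let $K,V\in\mathbb R^{n\times d}$ hold the keys and values. Our heads have zero bias, so the weights are $p(\theta)=\operatorname{softmax}(K\theta)$. If the keys affinely span $\mathbb R^d$, the mean $s=K^\top p(\theta)$ parametrizes the interior of their convex hull. Write $\tilde p(s)$ for the weights at mean $s$. For an observation $O=[I_r\;0]$, the target is $a(s)=OV^\top\tilde p(s)$.

Let $\mu$ be uniform on a closed ball $\mathcal D$ in the interior of the hull. Following Anonymous (2027), define

$$
\mathcal E_k^\star=\inf\int_{\mathcal D}|Ls+b+T\nabla\phi(s)+Uz(s)-a(s)|^2\,d\mu(s). \tag{1}
$$

Here $L,b$ are arbitrary, $T\in\mathbb R^{r\times d}$ has rank $r$, $\phi$ is convex and $C^1$, $U^\top U=I_k$, and $z$ is smooth. Requiring $\operatorname{cond}_2(T)\le\chi$ gives $\mathcal E^\star_{k,\chi}$. Keys are *generic* if every $d+1$ of them are affinely independent and distinct $(d+1)$-subsets have distinct sums.

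Let $\mathcal P_k$ be the infimum without the potential branch, and let $\mathcal A=\mathcal P_0$ be the affine risk. Constant potentials are admissible, and corrections can remove the top $k$ principal components of the affine error. Hence

$$
0\le\mathcal E_k^\star\le\mathcal P_k\le(1-k/r)\,\mathcal A. \tag{2}
$$

### 3.2 HARDNESS AT A POSITIVE TOLERANCE

It is hard to distinguish the two ends of (2).

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a deterministic polynomial-time map from 3SAT formulas to rational instances $(K,V,O,\mathcal D)$, with generic keys and zero bias, such that:*

1. *If the formula is satisfiable, then $\mathcal E^\star_{0,1}\le\varepsilon\mathcal A$.*
2. *If it is unsatisfiable, then $\mathcal E_k^\star\ge(1-k/r-\varepsilon)\mathcal A$ for every $0\le k\le r$.*

*For a constant $C=C(\varepsilon)$, the instances have $n\le d^C$, $r\le d\le Cr$, key and value norms at most two, and $\mathcal A\ge d^{-C}$. Both conclusions persist when each key and value is moved by at most $d^{-C}$.*

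In the second case, (2) gives $\mathcal E_k^\star\ge\mathcal P_k-\varepsilon\mathcal A$. The potential is then nearly useless at every correction dimension. For $k=0$, the same gap holds for the full output $O=I_d$, with a constant bound $\chi(\varepsilon)$ replacing condition number one (Appendix C).

**Corollary 2.** *The following hold for generic keys.*

1. *Unless P = NP, no polynomial-time algorithm estimates $\mathcal E_0^\star/\mathcal A$ within a fixed additive error below $1/2$, or $\mathcal E_0^\star$ within a constant factor.*
2. *Fix $t\in(0,1)$ and $0<\varepsilon<1-t$, and let $k(t)=\min\{k:\mathcal E_k^\star\le t\mathcal A\}$. It is NP-hard to distinguish $k(t)=0$ from $k(t)\ge(1-t-\varepsilon)r$.*
3. *Fix $\varepsilon\in(0,1/2)$. Unless NP = coNP, no sound system of polynomial-length certificates, checkable in polynomial time, proves $\mathcal E_0^\star>\varepsilon\mathcal A$ for all heads with $\mathcal E_0^\star\ge(1-\varepsilon)\mathcal A$.*

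Parts 1 and 2 follow by taking the parameter of Theorem 1 small enough. For the constant-factor claim, note that the reduction determines $\mathcal A$ up to a factor $1+o(1)$. In part 3, the certificates would also certify unsatisfiability.

The thresholds in parts 1 and 2 are optimal. The constant estimate $1/2$ has additive error at most $1/2$, and (2) gives $k(t)\le\lceil(1-t)r\rceil$.

### 3.3 FROM DIRECTION ALIGNMENT TO POTENTIALS

The proof begins with a finite problem: find a matrix that maps given input directions to given output directions.

**Proposition 3.** *For every rational $\delta\in(0,1/2)$ there are constants $\tau>0$ and $C$ and a polynomial-time map from 3SAT formulas to finite distributions of unit vectors $(c_\alpha,\omega_\alpha)\in\mathbb R^r\times\mathbb R^d$. Here $r\le d\le Cr$, and $r$ can be made larger than any prescribed constant. The following hold.*

1. *$\mathbb E\,c_\alpha c_\alpha^\top=I_r/r$, and each $\omega_\alpha$ is orthogonal to all but at most $C$ of the others.*
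2. *If the formula is satisfiable, some $T$ with orthonormal rows has, with probability at least $1-\delta$,*
$$|c_\alpha-\kappa_\alpha T\omega_\alpha|\le\delta\quad\text{for some }|\kappa_\alpha|\le1/\tau.$$
3. *If it is unsatisfiable, every $T$ with $\|T\|_{\rm op}\le1$ and $\|T\|_F^2\ge\delta r$ has, with probability at least $1-\delta$,*
$$|T\omega_\alpha|\ge\tau\quad\text{and}\quad|c_\alpha\cdot T\omega_\alpha|\le\delta|T\omega_\alpha|.$$

We turn each pair into a ridge response $c_\alpha(\omega_\alpha\cdot x)^{\ell_\alpha}$ of large constant degree. A ridge potential supplies this response when $T\omega_\alpha$ is a nonzero multiple of $c_\alpha$. The main analytic step shows that other potentials cannot do substantially better.

**Proposition 4.** *For every rational $\delta\in(0,1/2)$, one can compute from a 3SAT formula a polynomial map $f:\mathbb R^d\to\mathbb R^r$, of degree bounded in terms of $\delta$, whose risks on the unit ball satisfy $\mathcal A=r-O(1)$ and*

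$$
\begin{aligned}
\mathcal E_{0,1}^\star&\le2\delta r+O(\sqrt r)&&\text{if the formula is satisfiable},\\
\mathcal E_k^\star&\ge r-k-25\delta r-O(1)\quad\text{for all }k&&\text{otherwise}.
\end{aligned}
$$

*The dimensions are as in Proposition 3. The coefficients have size $d^{O(1)}$ and can be computed to polynomially many bits in polynomial time. Implied constants depend only on $\delta$.*

Two features of the proof handle poor conditioning. Every $\omega_\alpha$ contains a small component spread along an expander, so a matrix as in part 3 of Proposition 3 cannot nearly annihilate many of them. For a general matrix, we clip the largest singular values. This changes only a $\delta$ fraction of the output directions and produces a matrix to which part 3 applies.

Appendices A and B prove the propositions. Appendix C realizes $f$, up to negligible error, by a head with generic keys.

### 3.4 ZERO ERROR WITHOUT GENERICITY

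Let $q$ be the rank of the residual from affine regression of the observed values on the keys. Let $k_{\rm closure}$ be the least $k$ with $\mathcal E_k^\star=0$, and $k_{\rm exact}$ the least $k$ admitting an exact readout. For generic keys and $r\ge2$, Anonymous (2027, Theorem 1) proves

$$k_{\rm closure}=\max\{q-1,0\},\qquad k_{\rm exact}=\min\{q,r-1\}.$$

**Theorem 5.** *From a graph $G$ on $d\ge2$ vertices one can construct in polynomial time a rational instance with $(d+1)^4$ nongeneric keys, zero bias, $O=I_d$ and $q=d$, for which*

$$k_{\rm closure}=k_{\rm exact}=\operatorname{vc}(G),$$

*the minimum size of a vertex cover. The keys and domain depend only on $d$.*

Both generic formulas would give $d-1$ here. An ordinary readout needs $d$ directions, so the potential saves exactly the independence number of $G$. For arbitrary keys, the saving is therefore NP-hard to approximate within $d^{1-\varepsilon}$ for every fixed $\varepsilon>0$ (Håstad, 1999; Zuckerman, 2007). Appendix D gives the proof.

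### 3.5 IMPLICATIONS FOR READOUT DESIGN

Table 1: Complexity of finding the minimum correction dimension.

| Keys | Required error | Complexity |
|---|---|---|
| Generic | Zero | One rank computation (Anonymous, 2027) |
| Generic | At most $t\mathcal A$, fixed $0<t<1$ | NP-hard to distinguish $0$ from $(1-t-\varepsilon)r$ |
| Arbitrary | Zero | At least as hard as minimum vertex cover |

Spectral bounds and integral certificates remain useful for particular heads. Corollary 2 shows that, unless NP = coNP, every efficiently checkable version must miss some very large floors. A general guarantee needs a further restriction, for example on the dimension, the distribution of heads, or the output matrix.

## 4 CONCLUSION

For generic keys, it is easy to decide whether a potential leaves any error and NP-hard to estimate how much, with the largest possible relative gap. For arbitrary keys, the zero-error correction dimension is itself NP-hard. Our constructions use a number of keys whose polynomial exponent grows as $\varepsilon$ decreases, and they make no claim about trained models. The complexity of estimating the floor with $O(d)$ keys remains open.

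## REFERENCES

N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 2021. arXiv:2003.11673.

Anonymous. When more capacity is not enough: Rethinking potential-based attention. Under review at ICLR, 2027.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

S. Axler, P. Bourdon, and W. Ramey. *Harmonic Function Theory*, 2nd edition. Springer, 2001.

X. Bei, S. Chen, J. Guan, Y. Qiao, and X. Sun. From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. arXiv:1904.03950, 2019.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015.

P. Clarke and D. A. Cox. Moment maps, strict linear precision, and maximum likelihood degree one. arXiv:1810.03672, 2018.

U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

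V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012.

V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.

J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 1999.

L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

B. Hoover et al. Energy transformer. *NeurIPS*, 2023.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

K. Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913, 2026.

D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

## A PROOF OF PROPOSITION 3

### A.1 TOOLS

**Label Cover** (Arora et al., 1998; Raz, 1998; Feige, 1998). For every $\xi>0$, 3SAT reduces in polynomial time to the following problem. An instance is a simple biregular bipartite graph on $\mathcal V\cup\mathcal U$, with a map $\pi_{vu}:\Sigma\to\Gamma$ on each edge. A labeling $\lambda$ satisfies the edge if $\pi_{vu}(\lambda(v))=\lambda(u)$. Satisfiable formulas give a labeling satisfying all edges. Otherwise every labeling satisfies at most a $\xi$ fraction. The degrees and alphabet sizes are constants, and $|\Sigma|$ and the degree on $\mathcal U$ can be made larger than any prescribed constant. Disjoint copies increase $|\mathcal V|$ without changing these parameters.

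**Expanders** (Alon, 2021, Theorem 1.3, with the expander mixing lemma). For every $\varrho>0$ and all large $r$, one can construct in polynomial time a graph on $r$ vertices, of degree depending only on $\varrho$, in which any two sets of at least $\varrho r$ vertices are joined by an edge.

**Small balls.** If $y$ is a centered Gaussian vector with $\mathbb E|y|^2=\sigma^2>0$, then

$$\Pr(|y|\le\beta\sigma)\le2\beta. \tag{3}$$

Indeed, if $\lambda_i$ are its covariance eigenvalues, then $\mathbb E e^{-|y|^2/(2\beta^2\sigma^2)}=\prod_i(1+\lambda_i/(\beta^2\sigma^2))^{-1/2}\le\beta$. Markov's inequality gives (3).

### A.2 CONSTRUCTION

Set $\beta=\delta/20$, $N=\lceil4\beta^{-8}\rceil$ and $\eta=\beta/N$. Choose an integer $m$ with $N(1-\eta)^m\le\beta$. Take Label Cover with $\xi=\beta/(Nm)^2$, $|\Sigma|\ge m$, and degree at least $N$ on $\mathcal U$. Put $M=N|\Sigma|/\beta$.

Outputs are indexed by $\mathcal V$ and inputs by $\mathcal V\times\Sigma$. Thus $r=|\mathcal V|$ and $d=r|\Sigma|$. Call $\{v\}\times\Sigma$ the *block* of $v$. Place an expander $H$ on $\mathcal V$ with $\varrho=\beta/|\Sigma|$.

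Choose $u\in\mathcal U$ uniformly, and then distinct uniformly random neighbors $v_1,\dots,v_N$. Each $v_j$ is uniform on $\mathcal V$. Independently draw:

- a uniform function $G:\Gamma\to\{-1,1\}$;
- variables $n_{j\lambda}$, each the product of $M$, a Bernoulli$(\eta)$ variable and a standard Gaussian;
- standard Gaussians $g_1,\dots,g_N$;
- a standard Gaussian vector $\zeta$ on the blocks of the $H$-neighbors of $v_1$.

Choose a rational constant $\nu\in(0,1]$ with $\Pr(\nu|\zeta|>\beta^2)\le\beta$. Define

$$
w_j=\sum_{\lambda\in\Sigma}\bigl(G(\pi_{v_ju}\lambda)+n_{j\lambda}\bigr)e_{v_j,\lambda},\qquad
c=\sum_jg_je_{v_j},\qquad
\omega=\sum_jg_jw_j+\nu\zeta.
$$

Let $\hat c,\hat\omega$ be the normalized vectors. Fix a constant $C_0$ with $\Pr(|\omega|>C_0)\le\beta$. By (3), $|c|\ge\beta\sqrt N$ except with probability $2\beta$. We analyze this distribution first and discretize it in A.5.

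### A.3 SATISFIABLE FORMULAS

Given a satisfying labeling, let row $v$ of $T$ be $e_{v,\lambda(v)}^\top$. Except with probability $N\eta=\beta$, all $n_{j,\lambda(v_j)}$ vanish. Then

$$T\omega=G(\lambda(u))\,c+\nu T\zeta.$$

Take $\kappa=G(\lambda(u))|\omega|/|c|$. Except with total probability $5\beta$, we have $|\hat c-\kappa T\hat\omega|\le\beta$ and $|\kappa|\le C_0/\beta$.

### A.4 UNSATISFIABLE FORMULAS

Fix $T$ as in part 3. Put $z_v(\lambda)=T_{v,(v,\lambda)}$, and let $S_v$ consist of $m$ labels with the largest $|z_v(\lambda)|$.

**The projected lists are disjoint.** Label each $v$ uniformly from $S_v$. Label each $u$ by projecting the label of a random neighbor. The expected satisfied fraction is at least $m^{-2}$ times the probability that two independent neighbors of a random $u$ have intersecting projected lists. That probability is therefore at most $m^2\xi$. Conditioning the neighbors to be distinct cannot increase it. Hence the sets $\pi_{v_ju}(S_{v_j})$ are pairwise disjoint except with probability $N^2m^2\xi=\beta$.

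**The diagonal responses nearly cancel.** Fix $u,v_1,\dots,v_N$ with disjoint projected lists, and set

$$b_j=(Tw_j)_{v_j}=\sum_\lambda z_{v_j}(\lambda)\bigl(G(\pi_{v_ju}\lambda)+n_{j\lambda}\bigr).$$

Define $b_j'$ by deleting the terms $z_{v_j}(\lambda)G(\pi_{v_ju}\lambda)$ with $\lambda\notin S_{v_j}$, keeping all noise terms. The $b_j'$ are independent and symmetric. Conditioning on their absolute values and applying Markov's inequality shows that $(\sum_jb_j')^2\le|b'|^2/\beta$ except with probability $\beta$.

To compare $b$ with $b'$, condition on $G$ and the Bernoulli variables. Each vector then has independent Gaussian coordinates, and corresponding variances agree. Let $\theta_j=\min_{\lambda\in S_{v_j}}|z_{v_j}(\lambda)|$. The means of $b_j$ and $b_j'$ differ by at most $|\Sigma|\theta_j$.

Except with probability $N(1-\eta)^m\le\beta$, every list contains a label whose Bernoulli variable is one. The $j$th standard deviation is then at least $M\theta_j$. So the conditional laws have total variation distance at most $N|\Sigma|/M=\beta$; a coordinate with $\theta_j=0$ contributes zero. Altogether,

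$$\Bigl(\sum_jb_j\Bigr)^2\le|b|^2/\beta \tag{4}$$

except with probability $4\beta$.

**The image is not small.** Call a block heavy if its columns of $T$ have total squared norm at least $\delta/2$. Each block contributes at most $|\Sigma|$ to $\|T\|_F^2$, so at least $\delta r/(2|\Sigma|)\ge\varrho r$ blocks are heavy. By expansion, $v_1$ has a heavy $H$-neighbor except with probability $\beta$.

**The image is nearly orthogonal to $c$.** Condition on everything except $X=(g,\zeta)$, and assume (4) and a heavy neighbor. Write $T\omega=BX$ and $c=QX$. Then

$$
\|Q\|_{\rm op}=1,\qquad
\operatorname{tr}(Q^\top B)=\sum_jb_j,\qquad
\|B\|_F\ge\max\{|b|,\nu\sqrt{\delta/2}\}.
$$

The second moment of a Gaussian quadratic form gives

$$\mathbb E(c\cdot T\omega)^2\le\Bigl(\sum_jb_j\Bigr)^2+2\|B\|_F^2\le3\|B\|_F^2/\beta.$$

Thus $|c\cdot T\omega|\le2\|B\|_F/\beta$ except with probability $\beta$. By (3), $|T\omega|\ge\beta\|B\|_F$ except with probability $2\beta$.

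Now include the bounds on $|c|$ and $|\omega|$. Choose $\tau>0$ with $2\tau\le\beta\nu\sqrt{\delta/2}/C_0$ and $\tau\le\beta/C_0$. Except with total probability $11\beta$,

$$
|T\hat\omega|\ge2\tau,\qquad
\frac{|\hat c\cdot T\hat\omega|}{|T\hat\omega|}\le\frac{2}{\beta^3\sqrt N}\le\beta.
$$

### A.5 DISCRETIZATION

Replace each standard Gaussian by a uniform variable on a fixed symmetric set of nonzero rationals approximating its quantiles. If the new $\omega$ vanishes, use a coordinate vector in the block of $v_1$.

Each sample involves boundedly many Gaussians. By (3), $|c|\ge\beta$ and $|\omega|\ge\beta\nu$ except with probability $4\beta$. Hence, for any constant $h>0$, a fine enough set allows a coupling in which both unit vectors move by at most $h$, except with probability $5\beta$. This coupling does not depend on $T$. Taking $h$ small compared with $\beta\tau$ proves parts 2 and 3, since $16\beta<\delta$.

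The new $g_j$ are still independent, identically distributed and symmetric. Therefore

$$\mathbb E\hat c\hat c^\top=\frac1N\sum_j\mathbb E\,e_{v_j}e_{v_j}^\top=I_r/r.$$

Each $u$ produces boundedly many outcomes on boundedly many blocks, and each block is used by boundedly many $u$. So there are $O(r)$ outcomes, and each $\omega_\alpha$ shares support with boundedly many others. This proves part 1. The probabilities are rational, and the vectors are normalizations of rational vectors. ∎

## B PROOF OF PROPOSITION 4

### B.1 HARMONIC POLYNOMIALS

Use the Fischer inner product, in which monomials are orthogonal and $\|x^\gamma\|^2=\gamma!$. For vector or matrix polynomials, sum over entries. Multiplication by $x_i$ is adjoint to $\partial_i$. For homogeneous $p$ of degree $\ell$,

$$\|\nabla p\|^2=\ell\|p\|^2,\qquad\langle p,(\omega\cdot x)^\ell\rangle=\ell!\,p(\omega).$$

Let $\mathcal H_\ell$ be the homogeneous harmonic polynomials of degree $\ell$. We use these standard facts (Axler et al., 2001, Chapter 5).

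- Every polynomial is a sum of terms $|x|^{2j}Y$ with $Y$ homogeneous and harmonic.
- The Fischer projection $\Pi$ onto harmonic polynomials has kernel the multiples of $|x|^2$.
- Harmonics of different degrees are orthogonal on spheres centered at zero.
- On $\mathcal H_\ell$, the $L^2$ inner product of the uniform unit ball is $m_\ell$ times the Fischer product, where $m_\ell^{-1}=(d+2)(d+4)\cdots(d+2\ell)$.

Let $J$ multiply the degree-$\ell$ part of a polynomial by $m_\ell^{-1/2}$. On harmonic polynomials, $J$ is an isometry from the Fischer norm to $L^2$.

We will also need

$$\|p-\Pi p\|^2\le\|\Delta p\|^2/(2d). \tag{5}$$

For homogeneous $p$, write $p-\Pi p=|x|^2q$. Then

$$\||x|^2q\|^2=(2d+4\deg q)\|q\|^2+\|\Delta q\|^2\ge2d\|q\|^2.$$

Also $\||x|^2q\|^2=\langle\Delta p,q\rangle$. Cauchy–Schwarz gives (5), and the general case follows by summing over degrees.

### B.2 WHAT A POTENTIAL CAN SUPPLY

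For any matrix $T$, let $\mathcal G_T$ be the space of fields $T(\nabla\Psi+xY)$, where $\Psi,Y$ are scalar polynomials. It is closed under taking homogeneous parts.

**Lemma 6.** *For $\phi\in C^1(\mathbb R^d)$ and $\ell\ge1$, the $L^2$ projection of $T\nabla\phi$ onto $\mathcal H_\ell^r$ belongs to $\mathcal G_T$.*

*Proof.* Polynomials are dense in $C^1$ on the ball, and $\mathcal G_T\cap\mathcal H_\ell^r$ is finite-dimensional. It therefore suffices to take $\phi=|x|^{2j}Y$ with $Y\in\mathcal H_m$. Then

$$\nabla\phi=|x|^{2j}\nabla Y+2j|x|^{2j-2}xY.$$

The field $Y^+=xY-|x|^2\nabla Y/(d+2m-2)$ is harmonic of degree $m+1$. So the projection of $\nabla\phi$ is a multiple of $\nabla Y$ if $m=\ell+1$, a multiple of $Y^+$ if $m=\ell-1$, and zero otherwise. Finally, $|x|^2\nabla Y=\nabla(|x|^2Y)-2xY$, so $Y^+$ has the required form. ∎

**Lemma 7.** *Suppose $\|T\|_{\rm op}\le1<\|T\|_F$, and let $g\in\mathcal G_T$ be homogeneous of degree $\ell\ge3$. Let $\omega_\alpha$ be orthonormal vectors with $|T\omega_\alpha|\ge\tau$. Put $b_\alpha=\sqrt{\ell!}\,g(\omega_\alpha)$, and let $b_\alpha^\perp$ be its component orthogonal to $T\omega_\alpha$. Then*

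$$
\Bigl(\sum_\alpha|b_\alpha^\perp|^2\Bigr)^{1/2}
\le\left(\sqrt{\frac{2}{\ell\tau^2}}+\sqrt{\frac{2\ell}{\|T\|_F^2-1}}\right)\|g\|.
$$

*Proof.* Write $u\wedge v=uv^\top-vu^\top$ and $y=Tx$. Differentiating $g=T(\nabla\Psi+xY)$ gives

$$Dg\,T^\top-T(Dg)^\top=y\wedge Z, \tag{6}$$

where $Z=T\nabla Y$ is homogeneous of degree $\ell-2$.

We first bound $Z$. Subtract from it its orthogonal projection onto the fields $yq$, with $q$ homogeneous of degree $\ell-3$. This preserves (6). If $t_i$ are the rows of $T$, it also gives $\sum_i\partial_{t_i}Z_i=0$. Since $\partial_{t_i}y_j=y_j\partial_{t_i}+t_i\cdot t_j$ as operators,

$$
\sum_{i,j}\|y_iZ_j\|^2\ge\|T\|_F^2\|Z\|^2,\qquad
\sum_{i,j}\langle y_iZ_j,y_jZ_i\rangle=\langle Z,TT^\top Z\rangle\le\|Z\|^2.
$$

Thus $\|y\wedge Z\|^2\ge2(\|T\|_F^2-1)\|Z\|^2$. The left side of (6) has norm at most $2\sqrt\ell\|g\|$. Hence

$$\|Z\|^2\le\frac{2\ell\|g\|^2}{\|T\|_F^2-1}. \tag{7}$$

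Next define

$$
E_\alpha=\sqrt{(\ell-1)!}\,Dg(\omega_\alpha)(I-\omega_\alpha\omega_\alpha^\top),\qquad
z_\alpha=\sqrt{(\ell-2)!}\,Z(\omega_\alpha).
$$

Let $e$ range over an orthonormal basis of $\omega_\alpha^\perp$. The polynomials $(e\cdot x)(\omega_\alpha\cdot x)^{\ell-1}/\sqrt{(\ell-1)!}$ form an orthonormal family. Orthogonality for different $\alpha$ holds because $\partial_{\omega_\alpha}^2$ annihilates every member with another index. The inner products of $g$ with this family are the vectors $E_\alpha e$. Bessel's inequality gives $\sum_\alpha\|E_\alpha\|_F^2\le\|g\|^2$. Similarly, $\sum_\alpha|z_\alpha|^2\le\|Z\|^2$.

Evaluate (6) at $\omega_\alpha$ and use Euler's identity $Dg(\omega)\omega=\ell g(\omega)$. This gives

$$
\sqrt\ell\;b_\alpha\wedge T\omega_\alpha+E_\alpha T^\top-TE_\alpha^\top
=\sqrt{\ell-1}\;T\omega_\alpha\wedge z_\alpha.
$$

Since $\|b_\alpha\wedge T\omega_\alpha\|_F=\sqrt2\,|b_\alpha^\perp|\,|T\omega_\alpha|$, it follows that

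$$|b_\alpha^\perp|\le\sqrt{2/(\ell\tau^2)}\,\|E_\alpha\|_F+|z_\alpha|.$$

The triangle inequality in $\ell^2$ and (7) complete the proof. ∎

### B.3 THE TARGET

Take the distribution from Proposition 3, with $C$ an integer. Fix an integer $\ell_0\ge\max\{3,2/(\delta\tau^2)\}$ and put $\ell_1=\ell_0+C$. By greedy coloring, assign degrees $\ell_\alpha\in[\ell_0,\ell_1]$ so that outcomes of equal degree have orthogonal $\omega_\alpha$. Take $r$ large enough that $\delta r-1\ge2\ell_1/\delta$. Define

$$
h_\alpha=\frac{(\omega_\alpha\cdot x)^{\ell_\alpha}}{\sqrt{\ell_\alpha!}},\qquad
\gamma_\alpha=\sqrt{r\Pr(\alpha)},\qquad
F=\sum_\alpha\gamma_\alpha c_\alpha h_\alpha,\qquad
f=J\Pi F.
$$

The $h_\alpha$ are orthonormal, and $\sum_\alpha\gamma_\alpha^2c_\alpha c_\alpha^\top=I_r$. So every orthogonal projector $P$ on $\mathbb R^r$ satisfies

$$\|PF\|^2=\operatorname{rank}P. \tag{8}$$

The $\Delta h_\alpha$ are orthogonal with squared norms $\ell_\alpha(\ell_\alpha-1)$. Since $r\le d$, (5) gives $\|F-\Pi F\|^2=O(1)$. The field $f$ is $L^2$-orthogonal to affine maps, so $\mathcal A=\|\Pi F\|^2=r-O(1)$.

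The coefficients of $\Pi F$ are at most $\sqrt r$, so those of $f$ have size $d^{O(1)}$. Computing them requires only square roots and rational linear algebra in dimension $d^{O(1)}$.

### B.4 UPPER BOUND

Suppose the formula is satisfiable. Take $T$ and $\kappa_\alpha$ from Proposition 3, setting $\kappa_\alpha=0$ on the exceptional outcomes. Let

$$
\Psi=\sum_\alpha\frac{\gamma_\alpha\kappa_\alpha}{\ell_\alpha+1}(\omega_\alpha\cdot x)h_\alpha,
\qquad\text{so that}\qquad
\nabla\Psi=\sum_\alpha\gamma_\alpha\kappa_\alpha\omega_\alpha h_\alpha.
$$

Then $\|T\nabla\Psi-F\|^2\le(\delta^2+\delta)r\le2\delta r$. Also $\|\Delta\Psi\|^2\le\ell_1r/\tau^2$, so (5) gives $\|\nabla\Psi-\nabla\Pi\Psi\|=O(1)$.

Rescaling the homogeneous parts of $\Pi\Psi$ gives a polynomial $\psi$ with $\nabla\psi=J\nabla\Pi\Psi$. Because $T\nabla\Pi\Psi$ is harmonic,

$$
\|T\nabla\psi-f\|_{L^2}
=\|T\nabla\Pi\Psi-\Pi F\|
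\le\|T\nabla\Pi\Psi-F\|
\le\sqrt{2\delta r}+O(1).
$$

We also have

$$\|\nabla\psi\|_{L^2}\le\sqrt r/\tau+O(1). \tag{9}$$

To make the potential convex, multiply $\psi$ by a compactly supported smooth cutoff equal to one near the ball, and add $\Lambda|x|^2/2$ for large $\Lambda$. The affine branch cancels $\Lambda Tx$. Since $T$ has orthonormal rows, this proves the bound on $\mathcal E_{0,1}^\star$.

### B.5 LOWER BOUND

Suppose the formula is unsatisfiable. We claim that for every matrix $T$, of any rank,

$$|\langle F,g\rangle|\le5\sqrt{\delta r}\,\|g\|\qquad(g\in\mathcal G_T). \tag{10}$$

Put $j=\lceil\delta r\rceil$. If $\operatorname{rank}T<j$, apply (8) to the projector onto the range of $T$.

Otherwise let $\sigma_i$ be the singular values of $T$ in decreasing order. Let $A$ multiply the $i$th left singular vector by $\sigma_j/\sigma_i$ for $i<j$, and act as the identity on their orthogonal complement. Then $T'=AT/\sigma_j$ has $\|T'\|_{\rm op}=1$ and $\|T'\|_F^2\ge\delta r$. The field $g'=Ag$ belongs to $\mathcal G_{T'}$, and $\|g'\|\le\|g\|$. Since $I-A$ is a contraction of rank below $\delta r$, (8) gives

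$$|\langle F,g-g'\rangle|\le\sqrt{\delta r}\,\|g\|.$$

Let $b_\alpha\in\mathbb R^r$ be the componentwise inner product of $g'$ with $h_\alpha$. Then

$$
\langle F,g'\rangle=\sum_\alpha\gamma_\alpha\,c_\alpha\cdot b_\alpha,\qquad
\sum_\alpha|b_\alpha|^2\le\|g\|^2.
$$

Apply part 3 of Proposition 3 to $T'$. The exceptional outcomes have $\sum\gamma_\alpha^2\le\delta r$, so they contribute at most $\sqrt{\delta r}\,\|g\|$. Every other outcome satisfies

$$|c_\alpha\cdot b_\alpha|\le\delta|b_\alpha|+|b_\alpha^\perp|.$$

Apply Lemma 7 to each homogeneous part of $g'$ with degree in $[\ell_0,\ell_1]$. By the choices of $\ell_0$ and $r$, these outcomes have $\sum|b_\alpha^\perp|^2\le4\delta\|g\|^2$. They therefore contribute at most $(\delta+2\sqrt\delta)\sqrt r\,\|g\|$. Adding the three contributions proves (10).

Now take any readout $\hat f$ in (1), and let $P=I-UU^\top$. Project $P\hat f$ in $L^2$ onto the harmonic fields with degrees in $[\ell_0,\ell_1]$. The affine and correction branches disappear. By Lemma 6, the result is $Jg$ for a harmonic $g\in\mathcal G_{PT}$, and $Pg=g$. Equations (8) and (10) give

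$$
\begin{aligned}
\|\hat f-f\|_{L^2}^2
&\ge\|g-P\Pi F\|^2\\
&=\|g\|^2-2\langle g,F\rangle+\|P\Pi F\|^2\\
&\ge r-k-25\delta r-O(1).
\end{aligned}
$$

This proves the proposition. The lower bound used neither convexity nor the rank of $T$. ∎

## C REALIZATION BY ATTENTION AND PROOF OF THEOREM 1

Fix a degree $\ell$ and let $d\ge2$. With $e_0=0$, define $n=(d+1)^\ell$ keys by

$$k_{\mathbf i}=\frac1\ell\sum_{j=1}^\ell e_{i_j},\qquad\mathbf i\in\{0,\dots,d\}^\ell. \tag{11}$$

Let $\mathcal D$ have center $\bar s=\mathbf 1/(d+1)$ and radius $\rho=1/(4d^2)$. Put $s_0=1-\sum_{i=1}^ds_i$. On $\mathcal D$, each of $s_0,\dots,s_d$ is at least $1/(2d+2)$.

**Lemma 8.** *These keys have the following properties at zero bias.*

1. *Every polynomial of degree at most $\ell$ in $s$ is a response. Each value can be taken to be a sum of some of its coefficients.*
2. *For every $c>0$ there is $C=C(c,\ell)$ such that moving each key by at most $d^{-C}$ keeps $\mathcal D$ in the interior of the hull and changes $\tilde p(s)$ by at most $d^{-c}$ in $\ell^1$, uniformly on $\mathcal D$.*
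3. *For every fixed $C$, generic rational keys within distance $d^{-C}$ of (11) can be computed in polynomial time.*

*Proof.* The softmax factors over the entries of $\mathbf i$, giving $\tilde p_{\mathbf i}(s)=\prod_js_{i_j}$. A monomial $s_{a_1}\cdots s_{a_t}$ is the probability that $\mathbf i$ begins with $(a_1,\dots,a_t)$. Using the indicator of this event as the value proves part 1.

For part 2, fix $s\in\mathcal D$. The convex function

$$\Phi(\theta)=\log\sum_{\mathbf i}e^{k_{\mathbf i}\cdot\theta}-s\cdot\theta$$

is minimized at $\theta_i^*=\ell\log(s_i/s_0)$, so $|\theta^*|\le d^{O(1)}$. Within distance one of $\theta^*$, all weights are at least $p_*=e^{-2}(2d+2)^{-\ell}$. The keys include $0,e_1,\dots,e_d$. The pairwise formula for covariance therefore gives $\nabla^2\Phi\succeq p_*^2I$ on this neighborhood.

Moving the keys by at most $\Delta>0$ changes $\Phi$ there by at most $\Delta'=\Delta(|\theta^*|+1)$. Put $h=3\sqrt{\Delta'}/p_*$ and suppose $h\le1$. Since $p_*^2h^2/2>2\Delta'$, the perturbed function has a minimizer within distance $h$ of $\theta^*$. At this minimizer the perturbed key mean is $s$.

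For sufficiently small inverse-polynomial $\Delta$, the perturbed keys still affinely span, so $s$ is interior to their hull. The logits change by at most $h+\Delta'$. The weights therefore change by at most $e^{2(h+\Delta')}-1$ in $\ell^1$, proving part 2.

For part 3, number the keys $1,\dots,n$ and replace $k_i$ by

$$k_i+t(2^i,2^{2i},\dots,2^{di}).$$

The affine determinant of any $d+1$ keys is a nonzero polynomial in $t$, because its $t^d$ coefficient is a Vandermonde determinant. The first coordinate of the difference between the sums of two distinct subsets is also a nonzero polynomial, by uniqueness of binary expansion.

After multiplication by $\ell^d$, all these polynomials have integer coefficients bounded by some $B=2^{d^{O(1)}}$. A nonzero polynomial with such coefficients has no root in $(0,1/(B+1))$. Taking $t=2^{-d^{C'}}$ for a large enough integer constant $C'$ gives genericity and the required closeness. ∎

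**Proof of Theorem 1.** Apply Proposition 4 with rational $\delta\le\varepsilon/30$. The substitution $x=(s-\bar s)/\rho$ preserves the readout classes and all risks. Lemma 8 realizes the resulting polynomial with values of size $d^{O(1)}$. Set the last $d-r$ value coordinates to zero.

Round the values to rationals and replace the keys by generic ones. By Lemma 8, inverse-polynomial precision keeps the uniform change in the target below one. It also leaves room for further inverse-polynomial perturbations.

The square root of each risk is the $L^2$ distance from the target to a fixed set. It therefore changes by at most one, and each risk changes by $O(\sqrt r)$. Thus $\mathcal A=r+O(\sqrt r)$, and the two cases give

$$
\mathcal E_{0,1}^\star\le2\delta r+O(\sqrt r),\qquad
\mathcal E_k^\star\ge r-k-25\delta r-O(\sqrt r),
$$

respectively. For large $r$ these imply the two conclusions. Dividing the values by a fixed power of $d$ gives the stated norm bounds and preserves all risk ratios. ∎

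**Full observation.** Take the same head with $O=I_d$ and $k=0$. The affine risk is unchanged, because the new targets are zero. In the unsatisfiable case, restrict any readout to its first $r$ outputs.

In the satisfiable case, complete $T$ to an orthogonal matrix and divide the new rows by $\chi$. The affine branch again cancels the convexifying term. Before the final scaling of values, (9) bounds the additional risk by $O(r/(\tau\chi)^2)$. A sufficiently large constant $\chi$ preserves the gap.

## D PROOF OF THEOREM 5

Write $i\sim j$ for adjacency in $G$, and define

$$f_i(x)=|x|^2x_i+\sum_{j\sim i}x_ix_j^3.$$

Realize $f((s-\bar s)/\rho)$ exactly with the keys (11) for $\ell=4$. A null vector of the value residual would give an affine linear combination of the $f_i$. Their cubic parts rule this out, so $q=d$. For the same reason, an ordinary readout needs $d$ corrections for zero error.

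**Upper bound.** Let $S$ be a maximum independent set. Take $T=I_d$ and

$$\psi(x)=\frac{|x|^4}{4}+\frac12\sum_{i\in S}x_i^2\sum_{j\sim i}x_j^3.$$

Independence gives $\partial_i\psi=f_i$ for every $i\in S$. Correct the other $d-|S|=\operatorname{vc}(G)$ coordinates, and convexify as in B.4. This is an exact readout.

**Lower bound.** Suppose $\mathcal E_k^\star=0$ and put $m=d-k$. We show that $G$ has an independent set of size $m$. This is immediate for $m\le1$, so assume $m\ge2$.

For each readout $\hat f$ in a minimizing sequence, take the singular value decomposition

$$(I-UU^\top)T=\sum_{a=1}^m\sigma_au_at_a^\top,\qquad\sigma_1\ge\dots\ge\sigma_m>0.$$

For $a<b$, define

$$M_{ab}=u_bt_a^\top-(\sigma_b/\sigma_a)\,u_at_b^\top.$$

The output $u_a\cdot\hat f$ equals $\sigma_a\partial_{t_a}\phi$ plus an affine function. Distributional derivatives commute, so

$$\int\hat f\cdot M_{ab}\nabla\varphi=0$$

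for every smooth $\varphi$ with compact support in the open ball and integral zero.

Pass to a subsequence along which both orthonormal frames and all ratios $\sigma_b/\sigma_a\in(0,1]$ converge. For each limiting matrix $M=M_{ab}$, the identity passes to the $L^2$ limit $f$. Therefore $\sum_{i,j}M_{ij}\partial_jf_i$ is constant.

Its quadratic part is $|x|^2\operatorname{tr}M+2x^\top Mx$, which must vanish. Taking the Laplacian gives $\operatorname{tr}M=0$, and hence $M$ is antisymmetric. For an edge $i\sim j$, the coefficient of $x_ix_j^2$ is $3M_{ij}$. Thus $M_{ij}=0$ on every edge.

The matrix $M$ is nonzero, since $u_b^\top M=t_a^\top$. It is antisymmetric with range in $\operatorname{span}(u_a,u_b)$, so it is a nonzero multiple of $u_a\wedge u_b$. This holds for all $a<b$. Consequently, for every edge $i\sim j$, rows $i$ and $j$ of $[u_1,\dots,u_m]$ are linearly dependent.

That matrix has $m$ linearly independent rows, and their indices form an independent set. Hence $k\ge\operatorname{vc}(G)$. Together with the upper bound and $k_{\rm closure}\le k_{\rm exact}$, this proves the theorem. ∎
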